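# Exact sublinear rates for Bregman-Kaczmarz methods with group sparse and complex sparse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known linear rates for the randomized Bregman-Kaczmarz method and its restarted accelerated version rest on a linear regularity condition. We determine the worst-case rates for the group sparse objective, which includes complex sparse recovery, when this condition is dropped. Fix a sparse vector and take the smallest regularization parameter that recovers it. For almost every underdetermined matrix that has enough rows and admits such a parameter, the squared error of the basic method is almost surely of exact order $k^{-2}$. For an arbitrary instance of singularity degree $\nu\ge1$, the mean squared error is $O(k^{-2^\nu/(2^\nu-1)})$, and a system of $\nu+1$ equations attains this order. For the restarted method with prescribed periods of at most geometric growth, the same bound holds with $k$ replaced by the sum of the squared periods. It is sharp for worst-case starting points.

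## 1 Introduction

We study row-action methods for a consistent linear system
$$\mathbf Ax=b,\qquad \mathbf A\in\mathbb R^{m\times n}. \tag{1.1}$$
The unknown is divided into $G$ groups $x_{[1]},\dots,x_{[G]}$, and the target is the solution $\hat x$ of
$$\min_x\ f(x):=\lambda\sum_{j=1}^G\|x_{[j]}\|_2+\tfrac12\|x\|_2^2\quad\text{subject to}\quad \mathbf Ax=b, \tag{1.2}$$
where $\lambda>0$. Groups of size one give real sparse recovery. Pairing real and imaginary parts gives complex sparse recovery.

Tondji, Necoara and Lorenz [18] analyze the block Bregman-Kaczmarz method (BK), an accelerated version (ARBK) and a restarted version (RARBK). For every strongly convex objective they bound $\mathbb E\|x^k-\hat x\|_2^2$ by $O(1/k)$ for BK and by $O(1/k^2)$ for ARBK. They obtain linear rates for BK and RARBK under three conditions: calmness of $\partial f$, linear growth of $\partial f$, and linear regularity of $\{\partial f(\hat x),\mathcal R(\mathbf A^\top)\}$.

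For (1.2) the first two conditions always hold, and the third holds when all groups have size one. We ask how far the sublinear bounds can be improved for larger groups without assuming the third.

### 1.1 Related work

For real sparse recovery, linear convergence holds on every instance, with an explicit constant [8, 15]. The three conditions above are taken from [16]. Other linear rates for such methods also assume linear regularity or an error bound [9, 11]. The penalized group Lasso has local error bounds without such an assumption [10, 20], but it has no equality constraint. Group sparse minimizers that are unique without being sharp are studied in [4].

Hölder error bounds with exponent $2^{-\nu}$ are due to Wang and Pang [19] for convex quadratic inequalities and to Sturm [17] for semidefinite systems. Lemma 2.3 specializes their argument, and the example in Section 5.2 adapts the classical chain of squares from that literature. Sublinear rates and tangential examples for deterministic projection methods appear in [1, 3]. The exponents in our upper bounds are familiar from deterministic methods under Hölder growth [12, 14]. The oracle lower bounds in that theory concern whole classes of functions.

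Our lower bounds concern fixed instances of (1.2) and the randomized methods of [18]. The slow valley in Lemma 4.4 is related to the ravines of [2]. The idea that noise prevents exceptional convergence is known from stochastic approximation [13].

### 1.2 Contributions

To our knowledge, the following results are new.

1. **Linear convergence fails for generic matrices at the recovery threshold.** Assume the dimension condition (5.1). For almost every real or complex matrix that recovers $\hat x$ for some $\lambda$, take the smallest such $\lambda$. Then BK started at zero has squared error of exact order $k^{-2}$, almost surely (Theorem 5.1). Above the threshold, the error bound constant grows at least like the reciprocal distance to it (Corollary 5.3).

2. **The exact worst-case exponent.** For singularity degree $\nu\ge1$, put $\beta=1-2^{-\nu}$. BK has mean squared error $O(k^{-1/\beta})$ (Theorem 4.1). A system with $\nu+1$ equations, the fewest possible, attains this order from the zero starting point, both for BK and for RARBK with a given constant period (Theorem 5.4).

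3. **The exact effect of restarting.** For prescribed periods $K_r$ satisfying the growth condition (4.1), RARBK has mean squared error $O((\sum K_r^2)^{-1/\beta})$. On both families of instances, the matching lower bound holds for all prescribed periods and worst-case starting points (Theorem 4.2). There, constant periods do not improve the exponent, the variable periods of [18] lose a logarithmic factor, and doubling is optimal.

### 1.3 Outline

Section 2 introduces the singularity degree and the resulting error bound. Section 3 describes the methods and bounds how far they can move. Section 4 proves upper bounds and two criteria for lower bounds. Section 5 applies these criteria, and Section 6 concludes.

## 2 Notation and basic notions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The rows of $\mathbf A$ form $M$ blocks $\mathbf A_{(i)}=\mathbf U_i^\top\mathbf A$, where $\mathbf U_i$ consists of $m_i$ columns of the identity. Set
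$$L_i=\|\mathbf A_{(i)}\|^2>0,\qquad \|y\|_{\mathbf B}^2=\sum_iL_i\|y_{(i)}\|^2 .$$
Round brackets index row blocks and square brackets index groups.

We assume $\hat x\ne0$. Let $S=\{j:\hat x_{[j]}\neq0\}$, let $n_S$ be the total size of these groups, and let $Z=G-|S|$. Positive constants $c,C$ may change between lines. They may depend on the instance and the method, but not on the iteration count. The symbol $\asymp$ means equality up to such constants.

### 2.1 Basic notions

The dual objective is $\Psi(y)=f^*(\mathbf A^\top y)-b^\top y$. To a dual point $y$ we associate $d=\mathbf A^\top y$ and $x=\nabla f^*(d)$, so that
$$x_{[j]}=\big(1-\lambda/\|d_{[j]}\|\big)_+\,d_{[j]},\qquad \nabla\Psi(y)=\mathbf A(x-\hat x).$$
The dual gap equals the Bregman distance to $\hat x$ [18, Section 3]:
$$D(y):=\Psi(y)-\min\Psi=f^*(d)-\langle d,\hat x\rangle+f(\hat x).$$

The set $\partial f(\hat x)$ is a product over the groups. Its factor is the point $\hat x_{[j]}+\lambda\hat x_{[j]}/\|\hat x_{[j]}\|$ for $j\in S$, and the centered ball of radius $\lambda$ otherwise. With
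$$\varepsilon(y)=\operatorname{dist}(\mathbf A^\top y,\partial f(\hat x)),$$
the dual solution set is $\mathcal Y^*=\{y:\varepsilon(y)=0\}$, and it is nonempty.

**Lemma 2.1.** *Let $\chi=1+2\lambda/\min_{j\in S}\|\hat x_{[j]}\|$. For every $y$,*
$$\chi^{-2}\varepsilon(y)^2\le\|x-\hat x\|^2\le2D(y)\le\varepsilon(y)^2 .$$

*Proof.* The middle inequality is strong convexity of $f$. The last is 1-smoothness of $f^*$, applied at the projection of $d$ onto $\partial f(\hat x)$.

The first is checked group by group. For $j\notin S$, the distance from $d_{[j]}$ to the ball is $\|x_{[j]}\|$. For $j\in S$, write $d_{[j]}=x_{[j]}+\lambda s$, where $s$ is a subgradient of the norm at $x_{[j]}$. Then use
$$\big\|s-\hat x_{[j]}/\|\hat x_{[j]}\|\big\|\le2\|x_{[j]}-\hat x_{[j]}\|/\|\hat x_{[j]}\|.\qquad\square$$

It therefore suffices to prove all rates for $D$.

### 2.2 Singularity degree and error bounds

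The linear rates in [18] come from the error bound
$$D(y)\le\gamma\,\|\mathbf Ax-b\|^2\quad\text{for all }y. \tag{2.1}$$
By [7, Theorem 2], this Polyak-Łojasiewicz inequality implies
$$\operatorname{dist}(y,\mathcal Y^*)^2\le4\gamma D(y). \tag{2.2}$$

To find a substitute, fix $\hat y\in\mathcal Y^*$ and put $\hat d=\mathbf A^\top\hat y$. Call a group $j\notin S$ *tight* if $\|\hat d_{[j]}\|=\lambda$. Define
$$\ell_j(h)=\langle\hat d_{[j]},(\mathbf A^\top h)_{[j]}\rangle,\qquad V_0=\{h:(\mathbf A^\top h)_{[j]}=0\text{ for all }j\in S\}.$$
Given $V_l$, call $j$ *free* if $(\mathbf A^\top h)_{[j]}\ne0$ for some $h\in V_l$. By Gordan's theorem of the alternative, exactly one of the following holds.

- **(A)** Some $h\in V_l$ has $\ell_j(h)<0$ for all free tight $j$. We then stop. A small step from $\hat y$ along $h$ gives $y^\circ\in\hat y+V_l$ with $\|(\mathbf A^\top y^\circ)_{[j]}\|<\lambda$ for all free $j$.
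- **(B)** There are a nonempty set $J$ of free tight groups and weights $\mu_j>0$ with $\sum_{j\in J}\mu_j\ell_j=0$ on $V_l$. We then continue with $V_{l+1}=\{h\in V_l:(\mathbf A^\top h)_{[j]}=0\text{ for all }j\in J\}$.

**Definition 2.2.** The *singularity degree* $\nu$ is the smallest number of steps (B) before stopping, over all choices. We put
$$q=2^{\nu+1},\qquad \beta=1-2/q=1-2^{-\nu}.$$
The matrix is in *general position* if, whenever the columns belonging to a set of groups are linearly dependent, they span $\mathbb R^m$.

Almost every real matrix is in general position. So is the real representation of almost every complex matrix, with one group per complex unknown.

**Lemma 2.3.** *We have $\nu\le m-1$. On every sublevel set of $D$,*
$$\operatorname{dist}(y,\mathcal Y^*)\le C\,D(y)^{1/q},\qquad \|\nabla\Psi(y)\|^2\ge c\,D(y)^{1+\beta}. \tag{2.3}$$
*If $\mathbf A$ is in general position, then $\nu\le1$, and $\nu=1$ implies $V_1=\{0\}$ and $\mathcal Y^*=\{\hat y\}$.*

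*Proof.* Since $\hat y\notin V_0$, we have $\dim V_0\le m-1$. Every step (B) lowers the dimension, so $\nu\le m-1$.

Write $h=y-\hat y$, $\xi=\mathbf A^\top h$ and $\varepsilon=\varepsilon(y)$. Shifts by $\ker\mathbf A^\top$ do not affect (2.3), so we may assume that $h$ is bounded. We claim that
$$\operatorname{dist}(h,V_l)\le C\varepsilon^{2^{-l}}. \tag{2.4}$$
This is clear for $l=0$. For $j\in J$, the inequality $\|\hat d_{[j]}+\xi_{[j]}\|\le\lambda+\varepsilon$ gives $2\ell_j(h)+\|\xi_{[j]}\|^2\le C\varepsilon$. Summing with weights $\mu_j$ yields
$$\sum_{j\in J}\mu_j\|\xi_{[j]}\|^2\le C\varepsilon+C\operatorname{dist}(h,V_l).$$
The seminorm $\operatorname{dist}(h,V_l)+\sum_{j\in J}\|\xi_{[j]}\|$ vanishes exactly on $V_{l+1}$. It thus dominates $c\operatorname{dist}(h,V_{l+1})$, and (2.4) follows by induction.

Let $y'$ be the projection of $y$ onto $\hat y+V_\nu$. At $y'$, groups that are not free agree with $\hat d$, and free groups have norm at most $\lambda+C\varepsilon^{2^{-\nu}}$. Moving a fraction $O(\varepsilon^{2^{-\nu}})$ of the way to $y^\circ$ therefore reaches $\mathcal Y^*$. With Lemma 2.1, this proves the first bound in (2.3). The second follows from the convexity inequality $D(y)\le\|\nabla\Psi(y)\|\operatorname{dist}(y,\mathcal Y^*)$.

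Finally, (B) at $l=0$ gives a linear dependence among the columns of the groups in $S\cup J$. In general position these columns span $\mathbb R^m$, so $V_1=\{0\}$ and the procedure stops. Uniqueness of $\hat y$ follows from (2.4). $\square$

For $\nu=0$, (2.3) is the error bound (2.1) on sublevel sets. We are concerned with $\nu\ge1$.

## 3 Bregman-Kaczmarz methods in the dual space

We use the dual form of the methods in [18]. The primal iterate is always $\nabla f^*(\mathbf A^\top y)$, and block indices are drawn independently.

**BK** draws block $i$ with probability $p_i>0$ and sets
$$y^{k+1}=y^k-L_i^{-1}\mathbf U_i\nabla_{(i)}\Psi(y^k).$$

**ARBK** starts with $z^0=y^0$ and $\theta_0=1/M$, draws $i$ uniformly, and sets
$$
\begin{aligned}
v^k&=(1-\theta_k)y^k+\theta_kz^k,& z^{k+1}&=z^k-(M\theta_kL_i)^{-1}\mathbf U_i\nabla_{(i)}\Psi(v^k),\\
y^{k+1}&=v^k+M\theta_k(z^{k+1}-z^k),&\theta_{k+1}&=\tfrac12\Big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\Big).
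\end{aligned}
$$

**RARBK** starts at $\tilde y^0=y^0$ and uses prescribed positive integer periods $K_0,K_1,\dots$. It runs $K_r$ steps of ARBK from $\tilde y^r$. The result becomes $\tilde y^{r+1}$ unless it increases $\Psi$, in which case $\tilde y^{r+1}=\tilde y^r$.

The numbers $a_k=(M\theta_{k-1})^{-2}$ increase and satisfy $\max\{1,k^2/(4M^2)\}\le a_k\le k^2$. Put $\omega_k=1-(1-1/M)/a_k$, which lies in $[1/M,1]$.

**Lemma 3.1.** *For ARBK let $\delta_K=\Psi(y^0)-\mathbb E\Psi(y^K)$. For every $K\ge1$ and every $\bar y$,*
$$\delta_K\ge\omega_K\big(\Psi(y^0)-\Psi(\bar y)\big)-\frac{\|y^0-\bar y\|_{\mathbf B}^2}{2a_K}, \tag{3.1}$$
$$\mathbb E\|y^K-y^0\|_{\mathbf B}^2\le8M^2K^2\,\delta_K. \tag{3.2}$$
*Inequality (3.1) also holds if indices are drawn uniformly from a subset $I$ of the blocks and $\bar y-y^0$ is supported on $I$. Both inequalities remain true after the acceptance test.*

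*Proof.* We repeat the estimate of [6] with an arbitrary comparison point. Let $g=\nabla\Psi(v^k)$ and $F=\Psi-\Psi(\bar y)$. Block smoothness and convexity give
$$F(y^{k+1})\le(1-\theta_k)F(y^k)+\theta_k\langle g,z^k-\bar y\rangle-\frac{\|g_{(i)}\|^2}{2L_i}.$$
Since $|I|\le M$, expanding the square gives
$$\frac{M|I|}2\Big(\|z^{k+1}-\bar y\|_{\mathbf B}^2-\|z^k-\bar y\|_{\mathbf B}^2\Big)\le-\frac{|I|}{\theta_k}\langle g_{(i)},(z^k-\bar y)_{(i)}\rangle+\frac{\|g_{(i)}\|^2}{2\theta_k^2L_i}.$$
Divide the first inequality by $\theta_k^2$, add the second, and average over $i\in I$. The terms containing $g$ cancel. Using $(1-\theta_k)/\theta_k^2=\theta_{k-1}^{-2}$, we obtain
$$a_k\mathbb EF(y^k)+\frac{|I|}{2M}\mathbb E\|z^k-\bar y\|_{\mathbf B}^2\le\Big(1-\frac1M\Big)F(y^0)+\frac{|I|}{2M}\|y^0-\bar y\|_{\mathbf B}^2 .$$
This implies (3.1).

For (3.2), take $|I|=M$ and let $\delta^*=\delta_l$ be the largest of $\delta_1,\dots,\delta_K$. The choice $\bar y=y^0$ gives $\mathbb E\|z^k-y^0\|_{\mathbf B}^2\le2a_K\delta^*$ for $k\le K$. Each $y^k$ is a convex combination of $z^0,\dots,z^k$ with deterministic coefficients [6, Lemma 2], so the same bound holds for $y^k$.

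Now apply (3.1) with $\bar y=y^0+(\mathbb Ey^l-y^0)/(2M)$. By Jensen's inequality,
$$\delta_K\ge\frac{\delta^*}{2M^2}-\frac{\delta^*}{4M^2}=\frac{\delta^*}{4M^2},$$
which proves (3.2). The acceptance test can only lower the objective and the displacement. $\square$

We call the iterates of BK, or the restart points of RARBK with a constant period, a *descent chain*. Either is a Markov chain along which $D$ does not increase. We denote it by $(y^k)$ and its history by $\mathcal F_k$.

**Lemma 3.2.** *For a descent chain, put $\Delta_k=D(y^k)-\mathbb E[D(y^{k+1})\mid\mathcal F_k]$. Then*
$$\Delta_k\ge c\|\nabla\Psi(y^k)\|^2,\qquad\|y^{k+1}-y^k\|^2\le C\Delta_k. \tag{3.3}$$
*For every finite stopping time $\sigma$ and every $N\ge1$,*
$$\mathbb E\Big[\max_{k\le N}\|y^{\sigma+k}-y^\sigma\|^2\,\Big|\,\mathcal F_\sigma\Big]\le CN\,D(y^\sigma). \tag{3.4}$$
*For BK, (3.4) holds on every path, without the expectation. If indices are drawn uniformly from a subset $I$, the first inequality in (3.3) holds with the gradient restricted to $I$.*

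*Proof.* For BK, all claims follow from Cauchy-Schwarz and
$$D(y^k)-D(y^{k+1})\ge\frac{\|\nabla_{(i)}\Psi(y^k)\|^2}{2L_i}=\frac{L_i}2\|y^{k+1}-y^k\|^2 .$$

For period $K$, let $g$ be the full or restricted gradient at $y^k$ and let $s=1/(2M\|\mathbf A\|^2)$. Using $\bar y=y^k-sg$ in (3.1) gives $\Delta_k\ge s\|g\|^2/(4M)$. The second inequality in (3.3) follows from (3.2), since each index sequence of a period has probability $M^{-K}$. Finally, (3.4) follows from Cauchy-Schwarz and $\mathbb E[\sum_{k\ge\sigma}\Delta_k\mid\mathcal F_\sigma]\le D(y^\sigma)$. $\square$

## 4 Convergence analysis

Throughout this section $\nu\ge1$, so $q\ge4$ and $1/\beta=q/(q-2)\le2$.

### 4.1 Sublinear convergence results

The progress of RARBK is measured by $T_r=\sum_{l<r}K_l^2$. For the upper bound we require
$$K_r^2\le C_1T_r\qquad(r\ge1). \tag{4.1}$$

**Theorem 4.1.** *Consider (1.2) with singularity degree $\nu\ge1$. The following bounds hold for $k,r\ge1$, with $C$ uniform over starting points in any fixed sublevel set.*

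*(a) BK satisfies $\mathbb E\|x^k-\hat x\|^2\le Ck^{-1/\beta}$. Moreover, $\sup_kk^{1/\beta}\|x^k-\hat x\|^2<\infty$ almost surely.*

*(b) Under (4.1), RARBK satisfies $\mathbb E\|\tilde x^r-\hat x\|^2\le CT_r^{-1/\beta}$.*

*Proof.* (a) Let $u_k=\mathbb ED(y^k)$. By (2.3), (3.3) and Jensen's inequality, $u_{k+1}\le u_k-cu_k^{1+\beta}$. Hence $u_k^{-\beta}$ grows at least linearly.

On a single path, $D^{-\beta}$ never decreases. It increases by at least a constant whenever the block with the largest partial gradient is drawn, which has conditional probability at least $\min_ip_i$. By Azuma's inequality and the Borel-Cantelli lemma, these steps almost surely have positive lower density.

(b) Let $u_r=\mathbb ED(\tilde y^r)$. Apply (3.1) to the point a fraction $s\in[0,1]$ of the way from $\tilde y^r$ to its projection onto $\mathcal Y^*$. By (2.3) and Jensen's inequality,
$$u_{r+1}\le(1-s\omega_{K_r})u_r+C_2s^2K_r^{-2}u_r^{1-\beta}.$$
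Suppose $u_r\le RT_r^{-1/\beta}$ and put $\varrho=K_r^2/T_r$. Since $T_{r+1}=(1+\varrho)T_r$ and $1/\beta\le2$, the same bound holds at $r+1$ if some $s$ satisfies
$$1-s\omega_{K_r}+\frac{C_2s^2}{R^\beta\varrho}\le(1+\varrho)^{-2}.$$

If $\varrho\le1/(4M)$, take $s=4M\varrho$. For large $R$ the left side is at most $1-2\varrho$, which suffices. Otherwise take $s=1$. The left side is then at most $16M^3/T_r+4MC_2R^{-\beta}$, which is below $(1+C_1)^{-2}$ for large $T_r$ and $R$. Enlarging $R$ covers the finitely many initial values of $r$. $\square$

### 4.2 Lower bounds for restarted ARBK

We say that the degree is *attained* if for every $s\in(0,1]$ there is a point $y_s$ with
$$\operatorname{dist}(y_s,\mathcal Y^*)\ge s,\qquad D(y_s)\le Cs^q. \tag{4.2}$$
By (2.2), the error bound (2.1) then fails, and hence so does linear regularity. Define the worst-case error of RARBK on the given instance by
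$$W_r=\sup\{\mathbb E\|\tilde x^r-\hat x\|^2:\ D(y^0)\le1\}.$$

**Theorem 4.2.** *Suppose the degree $\nu\ge1$ is attained. For every prescribed sequence of periods,*
$$W_r\ge c\,T_r^{-1/\beta}\qquad(r\ge1),$$
*with $c$ independent of the periods. Under (4.1), $W_r\asymp T_r^{-1/\beta}$. The corresponding worst-case error of ARBK after $k$ steps is at least $ck^{-2/\beta}$.*

*Proof.* Let $u_l=\mathbb ED(\tilde y^l)$. By (3.2) and Cauchy-Schwarz,
$$\mathbb E\|\tilde y^r-y^0\|\le C\sum_{l<r}K_l\sqrt{u_l-u_{l+1}}\le C\sqrt{T_rD(y^0)}.$$
Take $y^0=y_s$ with $s=c_0T_r^{-1/(q-2)}$. For small $c_0$ we have $D(y^0)\le1$, and the right side is at most $s/2$. Thus $\mathbb E\operatorname{dist}(\tilde y^r,\mathcal Y^*)\ge s/2$. By (2.3) and Jensen's inequality, $u_r\ge cs^q$, as claimed.

The upper bound is Theorem 4.1. For ARBK, take $r=1$ and $K_0=k$, and use $D(y^k)\ge D(\tilde y^1)$. $\square$

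**Remark 4.3.** Let $k=\sum_{l<r}K_l$ be the number of iterations. The following schedules satisfy (4.1), so Theorem 4.2 gives their exact orders whenever the degree is attained.

| Periods | $T_r$ | $W_r$ | $W_r$ for $\nu=1$ |
|---|---|---|---|
| constant | $k$ | $k^{-1/\beta}$ | $k^{-2}$ |
| $K_0\cdot(1,2,1,4,1,2,1,8,\dots)$, as in [5, 18] | $(k/\log k)^2$ | $(\log k/k)^{2/\beta}$ | $(\log k/k)^4$ |
| $K_r=2^r$ | $k^2$ | $k^{-2/\beta}$ | $k^{-4}$ |

The second row uses $T_r\asymp r^2$ and $k\asymp r\log r$. Since always $T_r\le k^2$, no prescribed schedule improves on the last row.

### 4.3 Lower bounds from a fixed starting point

The starting point in Theorem 4.2 depends on the horizon. To remove this dependence for descent chains, we show that a chain that enters a flat valley is likely to stay there.

Assume that a 1-Lipschitz function $t\ge0$ and a constant $\Gamma$ have the following properties whenever $D(y)\le1$:
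$$t(y)^q\le\Gamma D(y), \tag{4.3}$$
$$D(\bar y)\le\Gamma t(y)^q\quad\text{and}\quad\|y-\bar y\|\le\Gamma D(y)^{2/q}\quad\text{for some }\bar y. \tag{4.4}$$
Here $t$ measures position along the valley, and $\bar y$ is a nearby point on its floor.

**Lemma 4.4.** *Assume (4.3) and (4.4). There is $\eta\in(0,1)$, depending only on $q$, $\Gamma$ and the constants in Lemma 3.2, with the following property. If a descent chain starts at a point with*
$$0<t(y^0)\le\eta,\qquad D(y^0)^{2/q}\le\eta\,t(y^0), \tag{4.5}$$
*then $\inf_{k\ge1}k^{1/\beta}\,\mathbb ED(y^k)>0$. For BK, also $\inf_{k\ge1}k^{1/\beta}D(y^k)>0$ with probability at least $1/2$.*

*Proof.* Set
$$t_l=2^{-l}t(y^0),\quad H=\max\{D(y^0)/t_0^q,\ 2\Gamma4^q\},\quad e_l=Ht_l^q,\quad\zeta_l=e_l^{2/q}/t_l .$$
Then $\zeta_l=2^{-l}\zeta_0$ and $\zeta_0\le C\eta$. For small $\eta$, all $e_l$ and $\zeta_l$ are at most one.

Let $\sigma_l$ be the first time with $t(y^k)\le t_l$. It is almost surely finite by Theorem 4.1 and (4.3). Call stage $l$ *good* if
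$$D(y^{\sigma_l})\le e_l\quad\text{and}\quad t(y^{\sigma_l})\ge\tfrac34t_l .$$
Stage $0$ is good. Condition on a history up to $\sigma_l$ for which stage $l$ is good. Consider the next $N=\lceil\zeta_lt_l^2/e_l\rceil$ steps. Since $q\ge4$, we have $\zeta_lt_l^2/e_l\ge1/\zeta_l\ge1$, so $N\le2\zeta_lt_l^2/e_l$.

By (3.4), the probability that the chain moves a distance $t_l/4$ or more from $y^{\sigma_l}$ in these steps is at most $C\zeta_l$. Outside this event, $t_{l+1}<t(y^k)\le2t_l$ throughout.

Suppose also that $D$ still exceeds $e_{l+1}$ after the $N$ steps. At each of them, $D(y^k)>e_{l+1}\ge2\Gamma t(y^k)^q$. Convexity and (4.4) then give
$$\|\nabla\Psi(y^k)\|\ge\frac{D(y^k)-D(\bar y)}{\|y^k-\bar y\|}\ge\frac{D(y^k)^{1-2/q}}{2\Gamma}.$$
By (3.3), the sum of the $\Delta_k$ over these steps is at least $cNe_l^{2-4/q}$. Its conditional expectation is at most $e_l$. By Markov's inequality, this second event has probability at most $Ce_l^{4/q-1}/N\le C\zeta_l$.

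Outside both events, $\sigma_{l+1}>\sigma_l+N$ and $D(y^{\sigma_{l+1}})\le e_{l+1}$. By (3.3), the step ending at $\sigma_{l+1}$ has length at most $C\sqrt{e_l}\le C\zeta_lt_l\le t_{l+1}/4$. Hence stage $l+1$ is good. Since $\sum_l\zeta_l\le C\eta$, all stages are good with probability at least $1/2$ when $\eta$ is small.

Now fix $k\ge1$, and let $l$ be the least index with $ke_l\le c_1t_l^2$, where $c_1$ is a small constant. Then $t_l^q\ge c'k^{-1/\beta}$, with $c'$ depending on $y^0$. Given that stage $l$ is good, (3.4) shows that $t(y^{\sigma_l+k})\ge t_l/2$ with probability at least $1/2$. In that case
$$D(y^k)\ge D(y^{\sigma_l+k})\ge(t_l/2)^q/\Gamma .$$
This proves the first claim. For BK, (3.4) holds on every path, so the last inequality holds for all $k$ whenever all stages are good. $\square$

## 5 Instances with exact sublinear rates

### 5.1 Generic matrices at the recovery threshold

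Fix the groups, the row blocks and a vector $\hat x\neq0$, and let $b=\mathbf A\hat x$. Let $\Lambda(\mathbf A)$ be the set of $\lambda\ge0$ for which $\hat x$ solves (1.2). Membership means that $\mathcal R(\mathbf A^\top)$ meets $\partial f(\hat x)$, so $\Lambda(\mathbf A)$ is closed. When it is nonempty, its minimum $\lambda^*$ is the *recovery threshold*.

We assume
$$n_S+Z+\max_im_i-1\le m<n. \tag{5.1}$$
For single real rows, this reads $n_S+Z\le m<n$.

In the complex case, each unknown is a group and each equation is a block of two real rows. With $G$ unknowns and $M$ equations, (5.1) becomes $(G+|S|)/2<M<G$. BK is then the sparse Kaczmarz method with complex soft shrinkage.

**Theorem 5.1.** *Assume (5.1). For Lebesgue almost every real matrix, and in the complex case for almost every complex matrix, the following holds. If $\Lambda(\mathbf A)\ne\emptyset$, then $\lambda^*>0$, and for $\lambda=\lambda^*$:*

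*(a) The dual solution $\hat y$ is unique, and the singularity degree equals one and is attained. In particular, Theorem 4.2 applies with $1/\beta=2$.*

*(b) For all positive sampling probabilities and every $y^0\ne\hat y$, including $y^0=0$, BK satisfies*
$$0<\liminf_{k\to\infty}k^2\|x^k-\hat x\|^2\le\limsup_{k\to\infty}k^2\|x^k-\hat x\|^2<\infty\quad\text{almost surely},$$
*and $\mathbb E\|x^k-\hat x\|^2\asymp k^{-2}$.*

*Proof.* We may assume that $\mathbf A$ is in general position and that $\hat x\notin\mathcal R(\mathbf A^\top)$. The latter gives $\lambda^*>0$. We write $h=y-\hat y$ and $\xi=\mathbf A^\top h$.

**Step 1: the degree is one.** Condition (5.1) implies $Z\ge1$ and $n_S<m$. By general position, the columns in $S$ are independent, and every group outside $S$ is free for $V_0$.

Suppose (A) held at $l=0$. Choose $u$ with $(\mathbf A^\top u)_{[j]}=\hat x_{[j]}/\|\hat x_{[j]}\|$ for $j\in S$. For small $s>0$, the point $y^\circ-su$ would show that $\lambda^*-s\in\Lambda(\mathbf A)$, a contradiction. Hence (B) holds. Lemma 2.3 gives $\nu=1$, $V_1=\{0\}$ and uniqueness of $\hat y$.

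**Step 2: the valley.** Define
$$\mathcal C=\{h\in V_0:\ell_j(h)\le0\text{ for all tight }j\},\qquad\mathcal L=\{h\in V_0:\ell_j(h)=0\text{ for all tight }j\}.$$
There are at most $Z$ tight groups, and by (B) their functionals are dependent on $V_0$. Therefore
$$\dim\mathcal L\ge m-n_S-Z+1\ge\max_im_i .$$

For $h\in\mathcal C$ and tight $j$, we have $\|\hat d_{[j]}+\xi_{[j]}\|\le\lambda+\|\xi_{[j]}\|^2/(2\lambda)$. If $j\notin S$ is not tight, then for every $h$,
$$\|x_{[j]}\|=\big(\|\hat d_{[j]}+\xi_{[j]}\|-\lambda\big)_+\le\frac{\|\xi_{[j]}\|^2}{\lambda-\|\hat d_{[j]}\|}. \tag{5.2}$$
It follows that
$$\varepsilon(\hat y+h)\le C\|h\|^2,\qquad D(\hat y+h)\le C\|h\|^4\qquad(h\in\mathcal C). \tag{5.3}$$
Taking $h\in\mathcal L$ proves (4.2), and hence (a).

For arbitrary $h$ and tight $j$, we have $\ell_j(h)\le\lambda\varepsilon(y)$. For $j\in S$, we have $\|\xi_{[j]}\|\le\varepsilon(y)$. By Hoffman's lemma, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus
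$$\operatorname{dist}(h,\mathcal C)\le C\varepsilon(y)\le C\sqrt{D(y)} .$$
Set $t(y)=\|y-\hat y\|$. Then (4.3) follows from (2.3), and (4.4) holds with $\bar y$ the projection of $y$ onto $\hat y+\mathcal C$.

Let $\mathbf P$ be the orthogonal projection onto $\mathcal L$. We also need
$$\|\mathbf P\nabla\Psi(y)\|\le C\|h\|^2. \tag{5.4}$$
To see this, take a unit vector $w\in\mathcal L$ and expand $\langle w,\nabla\Psi(y)\rangle=\langle\mathbf A^\top w,x-\hat x\rangle$ over the groups. Groups in $S$ contribute zero. For tight $j$,
$$x_{[j]}=\rho_j(\hat d_{[j]}+\xi_{[j]}),\qquad0\le\rho_j<1,\quad\rho_j\le\|\xi_{[j]}\|/\lambda .$$
Since $\ell_j(w)=0$, such a group contributes $O(\|h\|^2)$. The remaining groups are covered by (5.2).

**Step 3: two generic properties.** Let
$$\mathcal E=\{h:\xi_{[j]}\in\mathbb R\hat d_{[j]}\text{ for all tight }j\}.$$
Then $\mathcal E\cap\mathcal L\subset V_1=\{0\}$, so $\dim\mathcal E^\perp\ge\dim\mathcal L$. We claim that, after discarding a null set of matrices,
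$$\mathcal R(\mathbf U_i)\cap\mathcal L^\perp=\{0\},\qquad\mathcal R(\mathbf U_i)\cap\mathcal E=\{0\}\qquad\text{for all }i. \tag{5.5}$$

Replacing $\mathbf A$ by $\mathbf{QA}$ with $\mathbf Q$ orthogonal preserves $\lambda^*$ and rotates $\mathcal L$ and $\mathcal E$ by $\mathbf Q$. A subspace $\mathcal W$ of dimension at least $m_i$ satisfies $\mathbf U_i^\top\mathbf Q\mathcal W=\mathbb R^{m_i}$ for Haar almost every $\mathbf Q$.

The same holds for unitary $\mathbf Q$ in the complex case. Indeed, if $w,w'\in\mathcal W$ are independent over $\mathbb R$, then $a\mapsto\operatorname{Im}(w^*a\,a^*w')$ is a nonzero real quadratic form. So $a^*w$ and $a^*w'$ span $\mathbb C$ over $\mathbb R$ for almost every unit vector $a$.

Apply this to $\mathcal W=\mathcal L$ and $\mathcal W=\mathcal E^\perp$. The set of matrices violating (5.5) is semialgebraic, hence measurable. Lebesgue measure is invariant under $\mathbf A\mapsto\mathbf{QA}$, so Fubini's theorem proves the claim.

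**Step 4: BK never reaches $\hat y$.** Suppose a step on block $i$ takes $y$ to $\hat y$. Then $h=L_i^{-1}\mathbf U_i\nabla_{(i)}\Psi(y)$, and
$$\langle\xi,x-\hat x\rangle=L_i\|h\|^2\ge\|\xi\|^2 .$$
Since $\|x-\hat x\|\le\|\xi\|$, this forces $x-\hat x=\xi$. For tight $j$ we obtain $(1-\rho_j)\xi_{[j]}=\rho_j\hat d_{[j]}$, so $h\in\mathcal E$. By (5.5), $h=0$.

**Step 5: sampling noise drives BK into the valley.** Let $\eta$ be given by Lemma 4.4. We claim that there are $N$ and $D_*>0$ with the following property: from every $y^0$ with $0<D_0:=D(y^0)\le D_*$, some index sequence of length at most $N$ leads to a point satisfying (4.5).

Take $D_*\le\min\{1,\eta^4/\Gamma\}$. By (4.3) and Step 4, all iterates satisfy $0<t(y^k)\le\eta$. If no such sequence exists, then on every path and for all $k\le N$,
$$\|y^k-\hat y\|\le\eta^{-1}\sqrt{D(y^k)},\qquad\text{and so}\qquad\|\nabla\Psi(y^k)\|\ge\eta\sqrt{D(y^k)} .$$
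By (3.3), $D$ then contracts in conditional expectation by a fixed factor $\vartheta\in(0,1)$ at each of these steps.

Consider
$$\tau_k=\mathbf P\sum_i\frac{L_i}{p_i}\mathbf U_i(y^k-\hat y)_{(i)} .$$
Drawing block $i$ changes $\tau_k$ by $-p_i^{-1}\mathbf P\mathbf U_i\nabla_{(i)}\Psi(y^k)$. The conditional mean of this change is $-\mathbf P\nabla\Psi(y^k)$, whose norm is at most $CD_0/\eta^2$ by (5.4). Comparing $\tau_k$ with $\mathbb E[\tau_N\mid\mathcal F_k]$ gives, on every path,
$$\|\tau_k\|\le C\eta^{-1}\vartheta^{(N-1)/2}\sqrt{D_0}+CN\eta^{-2}D_0\qquad(k=0,1).$$

On the other hand, every $\mathbf P\mathbf U_i$ is injective by (5.5). If the first block drawn has the largest partial gradient, then
$$\|\tau_1-\tau_0\|\ge c\|\nabla\Psi(y^0)\|\ge c\eta\sqrt{D_0}.$$
These bounds are incompatible once $N$ is chosen large and then $D_*$ small. This proves the claim.

**Step 6: conclusion.** Let $\Omega=\{\liminf_kk^2D(y^k)>0\}$. Almost surely, $0<D(y^k)\le D_*$ for all large $k$. At those times, Step 5 and Lemma 4.4 give
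$$\mathbb P(\Omega\mid\mathcal F_k)\ge\tfrac12(\min_ip_i)^N .$$
By Lévy's zero-one law, the left side converges almost surely to the indicator of $\Omega$. Hence $\mathbb P(\Omega)=1$. Fatou's lemma gives the lower bound in expectation, and Theorem 4.1 gives both upper bounds. $\square$

**Remark 5.2.** The hypothesis $\Lambda(\mathbf A)\neq\emptyset$ is typical for sparse vectors. Let $u$ be the least-norm choice in Step 1. If $\|(\mathbf A^\top u)_{[j]}\|<1$ for all $j\notin S$, then all large $\lambda$ lie in $\Lambda(\mathbf A)$. This holds on a nonempty open set of matrices.

For a real standard Gaussian matrix with bounded group sizes, (5.1) and $|S|=o(m/\log m)$, it holds with probability tending to one. Indeed, $\|u\|^2=O(|S|/m)$ with high probability, $u$ is independent of the columns outside $S$, and a union bound over the $Z\le m$ other groups applies.

The slowdown also affects nearby values of $\lambda$.

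**Corollary 5.3.** *In the setting of Theorem 5.1, let $\lambda\in\Lambda(\mathbf A)$ with $\lambda^*<\lambda\le\lambda^*+1$. Every constant $\gamma$ for which (2.1) holds at $\lambda$ satisfies*
$$\gamma\ge\frac{c}{\lambda-\lambda^*},$$
*with $c$ independent of $\lambda$.*

*Proof.* Put $s=\lambda-\lambda^*$, and let $\hat y$ be the dual solution at $\lambda^*$. Changing the parameter from $\lambda^*$ to $\lambda$ changes $\varepsilon(y)$ by at most $\sqrt G\,s$. By Lemmas 2.1 and 2.3 at $\lambda^*$, every dual solution at $\lambda$ lies within $C_3\sqrt s$ of $\hat y$.

Take $y=\hat y+2C_3\sqrt s\,w$ with a unit vector $w\in\mathcal L$. Its distance to the dual solution set at $\lambda$ is at least $C_3\sqrt s$. By (5.3) and Lemma 2.1, its dual gap at $\lambda$ is at most $Cs^2$. Now apply (2.2). $\square$

By contrast, the constant for real sparse recovery in [8, 15] stays bounded on bounded ranges of $\lambda$ when $\mathbf A$ and $\hat x$ are fixed.

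### 5.2 Systems of arbitrary singularity degree

Fix $\nu\ge1$ and $\kappa\in[0,1]$, and set $\lambda=1$. For $y=(y_0,\dots,y_\nu)$, put
$$u_0=0,\qquad u_l=y_l\quad(1\le l<\nu),\qquad u_\nu=y_\nu+\kappa y_0 .$$
Define $\mathbf A\in\mathbb R^{(\nu+1)\times(2\nu+1)}$ and its groups by
$$(\mathbf A^\top y)_{[0]}=2y_0,\qquad(\mathbf A^\top y)_{[l]}=(y_0-u_{l-1},\,u_l)\quad(1\le l\le\nu). \tag{5.6}$$
Let $\hat x=(1,0,\dots,0)$ and $b=\mathbf A\hat x$. For $\nu=1$, this is
$$\mathbf A=\begin{pmatrix}2&1&\kappa\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\0\end{pmatrix}.$$

**Theorem 5.4.** *The vector $\hat x$ solves (1.2) for the system (5.6). The singularity degree equals $\nu$ and is attained, so Theorem 4.2 applies.*

*Moreover, use single-row blocks, and fix a period $K$ and $\alpha\in[0,1]$. For every sufficiently small $\kappa>0$, BK with $p_i\propto L_i^\alpha$ and RARBK with constant period $K$, both started at $y^0=0$, satisfy*
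$$\mathbb E\|x^k-\hat x\|^2\asymp k^{-2^\nu/(2^\nu-1)},\qquad\mathbb E\|\tilde x^r-\hat x\|^2\asymp r^{-2^\nu/(2^\nu-1)} .$$

*Proof.* Let $q=2^{\nu+1}$. The point $\hat y=(1,0,\dots,0,-\kappa)$ satisfies $\mathbf A^\top\hat y\in\partial f(\hat x)$, so $\hat x$ is optimal.

Let $D(y)\le1$ and $\varepsilon=\varepsilon(y)$. The constants in the following estimates are independent of $\kappa$. Group $0$ gives $|1-y_0|\le\varepsilon$. Group $l$ gives $(y_0-u_{l-1})^2+u_l^2\le(1+\varepsilon)^2$, and hence $u_l^2\le C(\varepsilon+|u_{l-1}|)$. By induction and Lemma 2.1,
$$|1-y_0|\le CD(y)^{1/2},\qquad|u_l|\le CD(y)^{2^{-l-1}}. \tag{5.7}$$
Thus $\mathcal Y^*=\{\hat y\}$. The function $t(y)=|y_\nu+\kappa|=|u_\nu+\kappa(1-y_0)|$ satisfies (4.3).

For $|s|\le1$, let $\bar y(s)$ be the point with $y_0=1$ and $u_l=s^{2^{\nu-l}}$ for $1\le l\le\nu$. For $l\ge2$, group $l$ has squared norm $(1-u_l^2)^2+u_l^2\le1$. Only group $1$ contributes to the gap, so
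$$D(\bar y(s))=\tfrac12\Big(\sqrt{1+u_1^2}-1\Big)^2\le\tfrac18s^q,\qquad\|\bar y(s)-\hat y\|\ge|s| .$$
By (2.3), the singularity degree is at least $\nu$. It is at most $m-1=\nu$, and (4.2) holds.

To verify (4.4), put $s=y_\nu+\kappa$. If $|s|>1$, take $\bar y=y$. Otherwise take $\bar y=\bar y(s)$, whose last coordinate equals $y_\nu$. By (5.7) and (4.3), the other coordinates differ from those of $y$ by at most $CD(y)^{2/q}+s^2\le CD(y)^{2/q}$.

Since $1\le L_i\le\nu+5$, the constants in Lemma 3.2 are also uniform in $\kappa$. So Lemma 4.4 provides one $\eta$ for both chains and all $\kappa$. Fix $0<\kappa\le\eta$.

Run either chain from zero, drawing uniformly from the rows $0,\dots,\nu-1$ only. Then $y_\nu$ stays zero, so $t=\kappa$. By Lemma 3.2, the gradient in the other coordinates tends to zero almost surely. Sublevel sets are compact, so $D$ tends to its minimum on the hyperplane $y_\nu=0$. That minimum is at most $D(\bar y(\kappa))\le\kappa^q/8$.

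Hence some finite index sequence reaches a point with $t=\kappa$ and $D\le\kappa^q$. This point satisfies (4.5), and the sequence has positive probability under the original sampling. Lemma 4.4 gives the lower bounds, and Theorem 4.1 gives the upper bounds. $\square$

## 6 Conclusions

The unconditional linear convergence of the real sparse Kaczmarz method does not extend to groups or to complex data. Under (5.1), generic matrices have exact rate $k^{-2}$ at the recovery threshold. Over all instances with $m\ge2$ equations, the worst exponent of BK is exactly $2^{m-1}/(2^{m-1}-1)$.

Consequently, for the group sparse objective, the exponent $1$ proved for BK in [18] cannot be replaced by any larger number independent of the dimension, even with constants depending on the instance. The same holds for the exponent $2$ of ARBK, for bounds that are uniform over a sublevel set of starting points.

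The lower bounds for ARBK, for RARBK with nonconstant periods, and for RARBK at the threshold use a starting point that depends on the horizon. We have not proved them for the zero starting point, and we do not treat adaptively chosen periods.
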